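# The Memory Cost of Adapting to Noise in Heavy-tailed Streaming Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear regression from a stream of $N$ heavy-tailed samples in dimension $p$, with an unknown noise distribution. Finite-sample guarantees for clipped stochastic gradient descent stop at the Gaussian rate $\sqrt{p/N}$, although many noise distributions allow far smaller errors. We show that the memory needed to adapt to the noise is $p+N/p^2$ bits, up to logarithmic factors. With this much memory, a clipped gradient method that learns how to treat its residuals attains the rate set by the smoothed Fisher information of the noise. This holds for every density with boundedly many convex or log-concave pieces. With less memory, every one-pass algorithm can lose an arbitrary polynomial factor in accuracy. The threshold comes from a tight trade-off between samples and memory, which disappears if the noise distribution is known. It also disappears for log-concave and monotone densities: for Pareto noise we obtain essentially the optimal rate $p/N$ with nearly linear memory.

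## 1 Introduction

A streaming estimator must decide how much influence to give each observation before discarding it. Tsai, Prasad, Balakrishnan and Ravikumar [1] showed that clipping is a good way to decide. For well-conditioned linear regression with heavy tails, their clipped stochastic gradient descent (SGD) stores $O(p)$ numbers and has error $O(\sqrt{p\log(1/\delta)/N})$ with probability $1-\delta$. The target in that work and its successors is the accuracy of least squares under Gaussian noise.

Other noise distributions can be much easier. The regression experiments of [1] use Pareto noise, whose density has a jump, and for that noise the optimal error is of order $p/N$. Reaching it requires a rule fitted to the noise, and fitting uses memory. The difficulty already appears in [1], where the clipping level is chosen by running several candidates side by side because a validation set cannot be stored. That paper closes by asking how clipping behaves under other distributions. These observations lead to the following question:

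> *How much memory does a streaming estimator need to do as well as if it knew the noise distribution?*

The answer is $p+N/p^2$, up to logarithmic factors. Linear memory therefore suffices until $N$ reaches about $p^3$. In fixed dimension, one needs nearly as much memory as it takes to store the data.

Our contributions are the following.

- We give a one-pass algorithm with batch size two that learns its rule for residuals. It needs four moments of the covariates, and no symmetry, smoothness or variance of the noise (Theorem 1).
- We prove a matching lower bound for all one-pass algorithms (Theorem 2). If the noise carries information at least $\eta$ at every relevant scale, the sample complexity with $S$ bits is $p/\eta+1/(S\eta^2)$, up to logarithms. The second term is absent when the noise distribution is known.
- We show that log-concave and monotone densities incur no such cost (Theorem 3). This improves the rate of [1] for Pareto noise from $\sqrt{p/N}$ to essentially $p/N$.

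### 1.1 Related Work

**Heavy-tailed streaming estimation.** The analysis in [1] builds on Gorbunov et al. [3]. Das et al. [2] reduced the factor $p\log(1/\delta)$ to $p+\sqrt p\log(\log N/\delta)$. Pesme and Flammarion [4] analyzed SGD on the absolute loss. All these rates are of order $N^{-1/2}$.

**Adaptation to unknown noise.** The asymptotic theory for finite Fisher information is classical [5, 6] and includes recursive estimators [7]. Gupta et al. [8] introduced smoothed Fisher information as a finite-sample benchmark. Feng et al. [9] learn the best convex loss, and Kao et al. [10] obtain faster rates for compactly supported symmetric noise. The closest statistical results are those of Compton and Valiant [11], who nearly attain Hellinger-modulus rates in location estimation, and of Compton and Schramm [12], who obtain such rates efficiently in regression with symmetric log-concave errors. The estimators in [8–12] are batch procedures. We take from [11] the principle that one interval can capture most of the information about a shift.

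**Memory lower bounds.** Trade-offs are known for sparse regression [13], for nearly noiseless or noiseless regression [14, 15], and for mean estimation [16]. In our problem the memory is instead spent on a one-dimensional nuisance distribution. Our lower bound rests on the needle problem [17], settled by Lovett and Zhang [18] and Braverman et al. [19]. Lemma 6 adapts the information argument of [19], and we include its proof for completeness. Our search procedure is a form of sample-and-hold [20]. What is new is that a needle of mass about $p/N$ can determine the accuracy of regression, and that nothing harder occurs in the class we study.

## 2 Background and Problem Formulation

We observe $N$ independent copies of $(x,y)$, where
$$y=\langle x,\theta^*\rangle+w,\qquad \|\theta^*\|\le 1,$$
and $w$ is independent of $x$. The covariates have mean zero, covariance $\kappa^{-1}I\preceq\Sigma\preceq I$, and satisfy $\mathbb E\langle x,v\rangle^4\le C_4\|v\|^4$ for all $v$. The noise need not be centred. We assume only that $\mathbb E|w|^\nu\le1$ for some $\nu\in(0,1]$.

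The algorithms know $\kappa,C_4,\nu$. The positive constants $c,C$ depend only on these three numbers and may change from line to line. In the lower bounds they are absolute.

An **$(S,b)$-algorithm** reads the stream once, $b$ samples at a time, and keeps $S$ bits between batches. Its updates may be randomized, time-dependent and computationally unbounded. Its output is computed from the final state.

A density has **$k$ pieces** if the line splits into at most $k$ intervals, on each of which the density is convex or log-concave. Jumps are allowed. Log-concave densities have one piece, Pareto densities have two, and Student densities have three.

Let $Z$ be a standard Gaussian variable and let $\mathcal I$ denote Fisher information, $\mathcal I(g)=\int g'^2/g$. Define
$$J(r)=r^2\,\mathcal I(w+rZ)\in(0,1],\qquad \underline J(\varepsilon)=\inf_{r\ge\varepsilon}J(r),\qquad \varepsilon^*(n)=\inf\{\varepsilon>0:\underline J(\varepsilon)\ge p/n\}.$$
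An error of size $r$ in the parameter blurs the residuals at scale $r$. The quantity $J(r)$ measures what one blurred residual reveals about that error, and $\varepsilon^*(n)$ is the scale at which $n$ samples stop being enough. Three examples will recur.

1. **Finite variance $\sigma^2$.** The Cramér–Rao inequality gives $J(r)\ge r^2/(r^2+\sigma^2)$. Hence $\varepsilon^*(n)\le \sigma\sqrt{2p/n}$ for $n\ge2p$.
2. **Pareto noise.** For the density $2.1(1+t)^{-3.1}$ on $[0,\infty)$, which has the tail index used in [1], $J(r)\asymp\min(r,1)$. Hence $\varepsilon^*(n)\asymp p/n$ for $n\ge Cp$.
3. **Pareto noise with a spike.** Mixing in a narrow component of mass $\alpha$ gives $J(r)\ge c\alpha$ at all scales above its width. For $n\ge Cp/\alpha$, $\varepsilon^*(n)$ is at most that width.

The last two examples are verified in Appendix C.

## 3 Main Results

Write $\mathrm{clip}(v,R)=\min(1,R/\|v\|)\,v$. Fix a confidence level $\delta\in(0,1/2)$ and a precision floor $\varepsilon_0\in(0,1/2)$, and put
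$$L=C\log\frac{pN}{\varepsilon_0\delta}.$$
The algorithm halves its error in stages. Given an iterate $\theta$ and a mesh $h$, it converts each sample into a *dithered residual*
$$t=(y-\langle x,\theta\rangle)/h+\xi,$$
where $\xi$ is fresh artificial noise. In this section $\xi=\lambda Z$ with $\lambda=\lambda_0\sqrt L$, and the confidence parameter is $\Lambda=L$. The constant $\lambda_0$ is large and the constant $\rho$ is small.

> **Algorithm 1 (clipped SGD with a learned rule).** Set $\theta=0$, $r=1$ and $D=p+8\sqrt p\,\Lambda$. While $r>\varepsilon_0$:
>
> 1. Set $h=r/\rho$ and $\theta^\circ=\theta$. With $\theta$ frozen, run a search on fresh residuals. It returns a function $\psi$ and a number $a$.
> 2. Repeat $\lceil CD/a\rceil$ times, each time with two fresh samples:
> $$\theta\leftarrow\mathcal P_{B(\theta^\circ,r)}\Big(\theta+\frac{ch}{D}\big(\psi(t)-\psi(t')\big)\,\mathrm{clip}(x-x',C\sqrt p)\Big).$$
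> After each projection, round every coordinate towards $\theta^\circ$ to a multiple of $e^{-L}$.
> 3. Set $r\leftarrow r/2$.
>
> When the loop or the stream ends, output the iterate from the last completed stage, or $0$ if there is none.

> **Algorithm 2 (window search with $m$ slots).** For $a=1,\frac12,\frac14,\dots$:
>
> 1. Draw $\lceil CL/a\rceil$ *anchors*, in groups of at most $m$. An anchor is the integer part of a fresh residual. Ignore anchors larger than $e^{CL}$ in absolute value.
> 2. For each group, use the next $\lceil CL/a\rceil$ residuals to find the frequencies $\hat q(i)$ of the bins $[i,i+1)$, for $i=j$ and $i=j+\ell$. Here $j$ ranges over the group and $\ell$ over $\pm1,\pm2,\pm4,\dots$ with $|\ell|\le13/a$.
> 3. If some pair in the group has $\sqrt{\hat q(j)}-\sqrt{\hat q(j+\ell)}\ge\sqrt{a|\ell|}/5$, return $a$ and
> $$\psi(t)=\mathrm{sign}(\ell)\sqrt{\frac{a}{|\ell|\,\hat q(j)}}\;\mathbf 1\{t\text{ lies between }j\text{ and }j+\ell\}.$$
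> Otherwise discard the group.

**Theorem 1 (Streaming adaptation).** *Algorithm 1 with the window search is an $(S,2)$-algorithm with $S=O(pL+mL^2)$. Suppose the noise density has $k$ pieces. With probability at least $1-\delta$, the output satisfies $\|\hat\theta-\theta^*\|\le\varepsilon$ for every $\varepsilon\ge\varepsilon_0$ such that*
$$N\ge C\left(\frac{kL^4\,p}{\underline J(\varepsilon)}+\frac{k^2L^7}{m\,\underline J(\varepsilon)^2}\right).\tag{1}$$

**Remarks:**

a) The algorithm is not given $k$, $J$ or the density. A candidate rule is scored on scalar residuals, so it does not need its own $p$-dimensional iterate.

b) An algorithm that knows the density can fix its windows in advance. It then needs $O(pL)$ bits and only the first term of (1).

c) The first term is necessary, for each noise distribution, among methods that tolerate small perturbations of the responses. Precisely, let $r\le c$ and $NJ(r)\le cp$. Once $N(0,r^2)$ noise is added to the responses, no estimator reliably attains error $r$, even if it knows the distribution (Appendix C.1). Without such perturbations, exhaustive search can sometimes beat $\varepsilon^*$; see [21] for the computational obstacles.

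We next show that the second term is also necessary. Fix any covariate distribution allowed in Section 2. An algorithm *fails at level $e$* on a family of densities if, for some member and some $\|\theta^*\|\le1$, its error exceeds $e$ with probability at least $1/3$.

**Theorem 2 (Memory lower bound).** *There are absolute constants $c,c_1,c_2\in(0,1)$ such that the following holds for $0<\varepsilon\le\eta\le c$.*

*(a) There is a family of densities with five pieces and $\underline J(\varepsilon)\ge\eta$ on which:*

- *(i) if $N\le c_1p/\eta$, every estimator fails at level $\varepsilon$, even when it is told the density;*
- *(ii) if $c_1p/\eta\le N\le c_2/((S+b)\eta^2)$, every $(S,b)$-algorithm fails at level $c_2p/N$.*

*The family can be taken to consist of unimodal three-bin histograms, or of Pareto densities with a spike.*

*(b) There is a family of unimodal densities bounded by $2$, with three pieces and $\underline J(C\eta)\ge\eta$, on which every $(S,b)$-algorithm fails at level $c_2\sqrt{p/N}$ if $p/\eta\le N\le c_2/((S+b)\eta^{3/2})$.*

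**Corollary 1 (Sample complexity).** *Fix $k\ge5$. Let $\eta\le c$, $\varepsilon\le\eta^2$ and $S\ge Cp\log^2(p/\varepsilon)$. Consider the least $N$ for which an $(S,2)$-algorithm attains error $\varepsilon$ with probability $3/4$, for all $\theta^*$ and all densities with $k$ pieces and $\underline J(\varepsilon)\ge\eta$. Up to a factor $\mathrm{polylog}(p/\varepsilon)$, it equals*
$$\frac p\eta+\frac1{S\eta^2}.$$

With Remark b) and Theorem 2(a)(i), this gives all four sample complexities below, up to logarithms.

| | $S$ bits | Unlimited memory |
|---|---|---|
| Noise density known | $p/\eta$ | $p/\eta$ |
| Noise density unknown | $p/\eta+1/(S\eta^2)$ | $p/\eta$ |

## 4 Consequences for Heavy-tailed Regression

### 4.1 The Memory Threshold

**Corollary 2.** *Let $n=N/(CkL^4)$.*

*(a) With $m=\lceil N/p^2\rceil$, Algorithm 1 uses $O(L^2(p+N/p^2))$ bits. For every $k$ and every density with $k$ pieces, its error is at most $\max\{\varepsilon_0,\varepsilon^*(n)\}$ with probability $1-\delta$.*

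*(b) Let $k=5$, $n\ge Cp$ and $\varepsilon_0\le p/N$. If $S+b\le cN/(p^2L^8)$, every $(S,b)$-algorithm fails at level $cp/N$ on the densities with five pieces and $\varepsilon^*(n)\le\varepsilon_0$.*

**Remarks:**

a) Take $\varepsilon_0=N^{-10}$ and constant $\delta$, so that $L\asymp\log N$. For $N\ge p^3$, a polylogarithmic change in memory around $N/p^2$ moves the worst-case error on these densities from at least $cp/N$ to at most $N^{-10}$. The other term in the threshold, $p$, is needed simply to represent an accurate answer.

b) The cost is not confined to tall spikes. On the bounded densities of Theorem 2(b), with $\eta=p/n$, error $\tilde O(p/N)$ is attainable. Yet an algorithm with $S+b\le cL^{-6}\sqrt{N/p^3}$ cannot improve on the rate $\sqrt{p/N}$ of [1].

### 4.2 Log-concave and Monotone Noise

For these densities the informative regions can be found from quantiles. Write $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. For the noise density $f$, put
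$$H(r)=\sup_{|t|\le r}d_H^2\big(f,f(\cdot-t)\big).$$
In this subsection $\xi$ has density $K(t)=\frac2\pi(1+t^2)^{-2}$, and $\Lambda=C\log(L/\delta)$. The rule is a sum of residuals clipped at learned quantiles, in the spirit of [9, 22].

> **Algorithm 3 (quantile search).** Let $\pi_i=16^{-i}$ for $i\ge1$. For $a=1,\frac12,\frac14,\dots$:
>
> 1. For each $\pi_i\ge a/16$, let $t_i$ be the median of $\lceil C\Lambda\rceil$ minima, each taken over $16^i$ fresh residuals.
> 2. For each $\pi_i\ge a$, put $d_i=t_i-t_{i+1}$ and $\beta_i=\min\{1/d_i,\sqrt{a/\pi_i}\}$.
> 3. If $\sum_i\pi_i\beta_i^2\ge a$, keep the shortest initial range of $i$ for which this holds. Return $a$ and
> $$\psi(t)=-\sum_i\beta_i\min\{1,(t_i-t)_+/d_i\}.$$
> 4. Otherwise repeat steps 1–3 with negated residuals, returning $-\psi(-t)$ on success.

**Theorem 3.** *Algorithm 1 with the quantile search uses $O(pL+L^2)$ bits. Suppose the noise density is log-concave, or is monotone on a half-line and zero elsewhere. With probability at least $1-\delta$, the error is at most $\varepsilon$ for every $\varepsilon\ge\varepsilon_0$ such that*
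$$N\ge C(p+\sqrt p\,\Lambda)\sum_{j\ge0:\,2^{-j}>\varepsilon}\frac1{H(2^{-j})}.$$

**Corollary 3.** *(a) For log-concave noise, let $\varepsilon_0\le\varepsilon\le c$ and $H(\varepsilon)\le1$. Then $C(p+\sqrt p\Lambda)\big(1/H(\varepsilon)+\log(1/\varepsilon)\big)$ samples suffice for error $\varepsilon$. Any estimator needs $cp/H(\varepsilon)$ samples, even with unlimited memory and knowledge of the density.*

*(b) For the Pareto noise of Example 2, take $N\ge3p$ and $\varepsilon_0=1/N$. The error is at most $C(p+\sqrt p\Lambda)/N$ with probability $1-\delta$, and every estimator fails at level $cp/N$.*

## 5 Proof Sketch of Theorems 1 and 2

**(i) A good rule halves the error.** Suppose the mean of $\psi$ responds to a shift of the residual with slope about $a$, and its second moment is also about $a$. Then roughly $p/a$ steps halve the error. Taking differences of two samples removes the bias that clipping would otherwise cause.

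**(ii) One window is enough.** Let $g$ be the density of the dithered noise. The best window has $a\asymp W$, where $W$ is the squared Hölder-$\frac12$ seminorm of $\sqrt g$. Morrey's inequality gives $W\le\mathcal I(g)/4$. For densities with $k$ pieces we prove the reverse inequality $\mathcal I(g)\le CkLW$.

A window is not monotone, so a large covariate could reverse the drift. However, no translate of a nearly best window responds much more strongly than the window itself. Dithering turns this fact into a bound on the second derivative of the response, which suffices under four moments.

**(iii) Finding the window.** A random anchor lands in the right bin with probability at least $cW$, and testing it takes about $1/W$ samples. With $m$ tests running at once, the search costs about $1/W+1/(mW^2)$. No search is substantially faster, because a spike of mass $\alpha$ at a random position is undetectable when $\alpha^2NS\ll1$. On a Pareto background, a spike becomes useful once $\alpha$ is about $p/N$. Substituting this value gives $S\approx N/p^2$.

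## 6 Conclusion and Future Direction

We have determined, up to logarithms, the memory needed to adapt to the noise in streaming regression, and shown that log-concave and monotone noise need essentially no extra memory. The trade-off in Corollary 1 is a worst-case statement for fixed $k$ and $\varepsilon\le\eta^2$. We have not determined its sharp dependence on $k$, on the condition number, or on larger $\varepsilon$. The logarithmic factors are not optimized, and we have not tested the algorithms numerically. Noise that depends on the covariates and adversarial contamination both remain open.

## A Organization

Appendices B, C and D prove Theorems 1, 2 and 3. Appendix E proves the corollaries.

## B Proof of Theorem 1

### B.1 One stage of SGD

For a mesh $h$, a dither $\xi$ and a function $\psi$, put
$$\Psi(u)=\mathbb E\,\psi(w/h+\xi+u),\qquad V(u)=\mathbb E\,\psi(w/h+\xi+u)^2.$$
We say that $\psi$ has *strength* $a\in(0,1]$ if $\Psi$ is continuously differentiable and, for all $u$,
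$$|\psi|\le A,\qquad \Psi'(u)\ge a\,(1/A-A|u|-Au^2),\qquad V(u)\le Aa(1+|u|)^3.\tag{2}$$
Here $A$ is an absolute constant, large enough for Lemmas 3 and 7.

**Lemma 1.** *Suppose $\|\theta^\circ-\theta^*\|\le r$, $\psi$ has strength $a$ at mesh $r/\rho$, and enough samples remain for step 2 of Algorithm 1. Then that step ends with error at most $r/2$, with probability at least $1-e^{-\Lambda}$.*

*Proof.* Condition on the current iterate. Put $\Delta=(\theta^*-\theta)/h$, so that $\|\Delta\|\le2\rho$. Let $u=\langle x,\Delta\rangle$, $u'=\langle x',\Delta\rangle$ and $\phi=\psi(t)-\psi(t')$. Write the clipped vector as $z=\chi\,(x-x')$ with $\chi\in[0,1]$. With $M=\max(|u|,|u'|)$, (2) gives
$$\mathbb E\,\phi\langle z,\Delta\rangle=\mathbb E\,\chi(u-u')\big(\Psi(u)-\Psi(u')\big)\ge a\,\mathbb E\,\chi(u-u')^2(1/A-AM-AM^2).$$

We have $\mathbb E(u-u')^2\ge2\|\Delta\|^2/\kappa$, $\mathbb E(u-u')^4\le16C_4\|\Delta\|^4$ and $\mathbb E\|x-x'\|^2\le2p$. For a large clipping constant, the Markov and Cauchy–Schwarz inequalities give $\mathbb E\chi(u-u')^2\ge\|\Delta\|^2/\kappa$. Also $\mathbb E(u-u')^2(M+M^2)\le C(\|\Delta\|^3+\|\Delta\|^4)$. We can therefore fix $\rho$ so small that
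$$\mathbb E\,\phi\langle z,\Delta\rangle\ge ca\|\Delta\|^2\qquad\text{and}\qquad \mathbb E(1+|u|)^4\le1.1.\tag{3}$$
The bound on $V$ gives $\mathbb E\phi^2(1+|u-u'|)\le Ca$. Since $|\langle z,\Delta\rangle|\le\min(|u-u'|,C\sqrt p)$, it follows that $\mathbb E\phi^2\langle z,\Delta\rangle^2\le Ca\sqrt p$.

Write the step size as $\gamma h/D$, and let $X=\|\Delta\|^2/\rho^2\le4$. Projection does not increase the distance to $\theta^*$. So, before rounding, the next value of $X$ is at most $X+Y$, where
$$Y=\rho^{-2}\Big(-\frac{2\gamma}{D}\phi\langle z,\Delta\rangle+\frac{\gamma^2}{D^2}\phi^2\|z\|^2\Big).$$
Put $q=a/D$ and $\tau=D/\sqrt p\ge8\Lambda$. The preceding estimates and $D\ge p$ give
$$\mathbb EY\le-c\gamma qX+C\gamma^2q,\qquad |Y|\le C\gamma/\tau,\qquad \mathbb EY^2\le C\gamma^2q/\tau.$$
For small $\gamma$ we have $\tau|Y|\le1$, and hence $\mathbb Ee^{\tau Y}\le\exp\{\tau(-c\gamma qX+C\gamma^2q)\}$.

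Rounding moves the iterate by at most $\sqrt p\,e^{-L}\le r/(100N)$ and keeps it in the ball. It therefore adds at most $1/(25N)$ to $X$. As in [23], we track $\mu_i=\tau^{-1}\log\mathbb Ee^{\tau X_i}$. Jensen's inequality gives
$$\mu_{i+1}\le(1-c\gamma q)\mu_i+C\gamma^2q+\frac1{25N},\qquad\mu_0\le1.$$
For small $\gamma$ and $n=\lceil C/q\rceil\le N$ steps, this yields $\mu_n\le1/8$. Thus $\Pr(X_n>1/4)\le e^{-\tau/8}\le e^{-\Lambda}$. ∎

### B.2 The dithered density

Fix $h\ge\varepsilon_0$. Let $g$ be the density of $w/h+\lambda Z$, let $s=\sqrt g\le1$, and put
$$W=\max\Big\{e^{-L},\ \sup_{t\ne t'}\frac{(s(t)-s(t'))^2}{|t-t'|}\Big\}.$$
The supremum is at most $\mathcal I(g)/4\le1/(4\lambda^2)$, so $W\le1$. We will use the identity
$$g'(t)/g(t)=-\lambda^{-1}\,\mathbb E[Z\mid w/h+\lambda Z=t].\tag{4}$$

**Lemma 2.** *For a sufficiently large absolute constant $\lambda_0$:*

*(i) there is a fixed Schwartz function $U$ with $|g'-g*U|\le e^{-2L}$ everywhere;*

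*(ii) $|s'|\le\sqrt W/300$ everywhere.*

*Proof.* Let $\omega_0=2/\lambda_0$. Take a real Schwartz function $U_0$ whose Fourier transform lies in $[0,1]$ and equals $1$ on $[-1,1]$. Put $U(t)=\omega_0^2U_0'(\omega_0t)$. Since $|\hat g(\omega)|\le e^{-\lambda^2\omega^2/2}$,
$$|g'-g*U|\le\frac1{2\pi}\int_{|\omega|>\omega_0}|\omega|e^{-\lambda^2\omega^2/2}\,d\omega\le e^{-2L}.$$
This proves (i).

Next, $\int U=0$ and $|g(t-v)-g(t)|\le2s(t)\sqrt{W|v|}+W|v|$. Hence $|g'|\le C(s\sqrt{W\omega_0}+W)$, with $C$ independent of $\omega_0$. Where $s\ge\sqrt{W/\omega_0}$, this gives $|s'|\le C\sqrt{W\omega_0}$.

Elsewhere we use the Gaussian score bound of [24]. The conditional expectation of $e^{Z^2/2}$ given $t$ equals $1/(\lambda\sqrt{2\pi}\,g(t))\le1/g(t)$. By (4) and Jensen's inequality, $|s'|\le s\sqrt{\log(1/s)}/\lambda$. This is at most $\max(s,e^{-L})\,\omega_0/2\le\sqrt{W\omega_0}$. Taking $\omega_0$ small proves (ii). ∎

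### B.3 The window search

**Lemma 3.** *Suppose $\|\theta-\theta^*\|\le\rho h$. With probability at least $1-e^{-L}$, both of the following hold.*

- *If Algorithm 2 returns within $N$ samples, then $a>W/2$ and $\psi$ has strength $a$.*
- *It returns within $C(L/W+L^2/(mW^2))$ samples, provided that many remain.*

*Proof.* Let $q(j)$ be the probability of the bin $[j,j+1)$. Then $q(j)=\mathbb E\,s(j+T-u)^2$, where $T$ is uniform on $[0,1]$ and $u=\langle x,\theta^*-\theta\rangle/h$ has $\mathbb Eu^2\le1$. Lemma 2(ii) and the triangle inequality in $L^2$ give
$$|\sqrt{q(j)}-s(t)|\le\sqrt W/150\qquad\text{for }t\in[j,j+1].\tag{5}$$
For a frequency based on $n$ samples, the Chernoff bound gives $\Pr(|\sqrt{\hat q}-\sqrt q|>v)\le2e^{-nv^2}$. At most $CNL$ frequencies are computed. Except with probability $e^{-L}/2$, all of them satisfy
$$|\sqrt{\hat q}-\sqrt q|\le\sqrt a/300.\tag{6}$$
Only guesses $a\ge1/N>e^{-L}$ can complete a group, so we consider only these.

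*Stopping.* Suppose $a\le W$, so that $W$ equals the supremum in its definition. Expand $|t-t'|$ in binary and use $\sum_{i\ge0}2^{-i/2}<3.5$. This produces a point $t_0$ and a length $\ell=\pm2^i$, $i\in\mathbb Z$, with
$$s(t_0)-s(t_0+\ell)\ge\sqrt{W|\ell|}/3.5.$$
Lemma 2(ii) forces $|\ell|\ge1$, and $s\le1$ forces $|\ell|\le13/a$.

For $j=\lfloor t_0\rfloor$, (5) gives $q(j)\ge W/16$. Markov's inequality then shows that $|j|\le e^{CL}$. The anchor $j$ is drawn except with probability $e^{-L}/2$. By (5) and (6), the pair $(j,\ell)$ passes the test.

The search therefore stops no later than the first guess that is at most $W$, and so $a>W/2$. A guess $a$ costs at most $C(L/a+L^2/(ma^2))$ samples. Summing over the guesses gives the stated cost.

*Strength.* Let $(j,\ell)$ be the accepted pair. From (5), (6) and $W<2a$,
$$s(j)\ge s(j)-s(j+\ell)\ge\sqrt{a|\ell|}/6,\qquad|\sqrt{\hat q(j)}-s(j)|\le s(j)/10.$$
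Hence the height $\beta=\sqrt{a/(|\ell|\hat q(j))}$ of $\psi$ is at most $7$. For $t$ in the window and any $u$,
$$s(t-u)\le s(j)+\sqrt{W|\ell|}+\sqrt W|u|\le Cs(j)(1+|u|).$$
It follows that $V(u)\le Ca(1+|u|)^2$.

For either sign of $\ell$,
$$\Psi'(u)=\beta\,\big[g(j-u)-g(j+\ell-u)\big].$$
Factoring this difference of squares gives $\Psi'(0)\ge a/7$ and $|\Psi'(u)|\le Ca(1+|u|)$. By Lemma 2(i),
$$|\Psi''(u)|\le\int|U(v)|\,|\Psi'(u+v)|\,dv+14e^{-2L}\le Ca(1+|u|).$$
Integrating from $0$ to $u$ proves (2), with absolute constants. ∎

### B.4 A reverse Morrey inequality

**Lemma 4.** *If the noise density has $k$ pieces, then $\mathcal I(g)\le CkLW$.*

*Proof.* Choose $T=e^{CL}$ so that $\Pr(|w/h+\lambda Z|>T)\le e^{-3L}$, and put $\tau=e^{-3L}/T$. The set $E=\{|t|>T\}\cup\{g<\tau\}$ has probability at most $e^{-2L}$ under $g$. By (4) and Cauchy–Schwarz, $\int_Eg'^2/g\le2e^{-L}\le2W$.

Let $f$ be the density of $w/h$ and $\varphi$ the density of $\lambda Z$. Choose $M=CL$ so that $2\varphi+|\varphi'|\le\tau^3$ outside $[-M/2,M/2]$. By Lemma 2(ii), the points within distance $M+1$ of a breakpoint of $f$ contribute at most $CkLW$ to $\mathcal I(g)=4\int s'^2$.

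Fix a piece $P$, and let $P^\circ$ consist of its points at distance at least $M$ from its ends. We approximate $g$ on $P^\circ$ by a function $g_P$.

- If $f$ is log-concave on $P$, put $g_P=(f\mathbf 1_P)*\varphi$. This function is log-concave.
- If $f$ is convex on $P$, put $g_P=f*(\chi\varphi)$. Here $\chi$ is a smooth cutoff with values in $[0,1]$, equal to $1$ on $[-M/2,M/2]$, supported in $(-M,M)$, and with $|\chi'|\le1$. Then $g_P$ is convex on $P^\circ$.

In both cases $|g-g_P|\le\tau^3$ and $|g'-g_P'|\le\tau^3$ on $P^\circ$.

Take $t\in P^\circ\setminus E$ at distance at least $1$ from the ends of $P^\circ$. Let $d(t)$ be the smaller of that distance and $T$, and put
$$v=\min\{d(t),\ g_P(t)/|g_P'(t)|\}\ge\tau/4.$$
Move a distance $v$ from $t$: uphill in the convex case, and downhill in the log-concave case. For $0\le z\le1$, both $\sqrt{1+z}-1$ and $1-e^{-z/2}$ are at least $z/3$. The tangent-line inequality for $g_P$ or $\log g_P$ therefore gives
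$$\frac{v\,|g_P'(t)|}{3\sqrt{g_P(t)}}\le\Big|\sqrt{g_P(t\pm v)}-\sqrt{g_P(t)}\Big|\le\sqrt{Wv}+2\tau^{3/2}\le2\sqrt{Wv}.$$
Consequently
$$\frac{g_P'(t)^2}{g_P(t)}\le\frac{36W}v\le36W\Big(\frac1{d(t)}+\frac{|g_P'(t)|}{g_P(t)}\Big).$$

The first term in parentheses integrates to at most $C\log T\le CL$. So does the second, because $g_P$ has at most two monotone stretches and lies in $[\tau/2,2]$ at these points. Finally, $g'^2/g\le4g_P'^2/g_P+2\tau^5$ at the same points. Each piece thus contributes at most $CLW$. ∎

### B.5 Completing the proof

There are at most $L$ stages, and each uses fresh samples. By Lemmas 1 and 3, with probability at least $1-2Le^{-L}\ge1-\delta$, every completed stage halves the error bound.

Consider a stage with $r>\varepsilon$. Since $\lambda h\ge\varepsilon$, Lemma 4 gives
$$\underline J(\varepsilon)\le J(\lambda h)=\lambda^2\,\mathcal I(g)\le CkL^2W.$$
The number of samples used by the stage is therefore at most
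$$C\Big(\frac{D}{W}+\frac{L^2}{mW^2}\Big)\le C\Big(\frac{kL^3p}{\underline J(\varepsilon)}+\frac{k^2L^6}{m\,\underline J(\varepsilon)^2}\Big).$$
Under (1), all these stages finish, so the error is at most $\varepsilon$. The state consists of two grid points and $O(mL)$ integers, with $O(L)$ bits for each number. ∎

## C Proof of Theorem 2

### C.1 A bound for known noise

**Lemma 5.** *(i) Let $\theta^*\sim N(0,r^2I/p)$ and suppose $N\sum_{j\ge0}J(2^{-j}r)\le p$. Then every estimator satisfies $\Pr(\|\hat\theta-\theta^*\|>c_0r)\ge0.95$, where $c_0$ is an absolute constant.*

*(ii) For any noise density, $J(r)\le CH(r)$.*

*Proof.* (i) Let $U$ be Gaussian and independent of $X$. The Gaussian logarithmic Sobolev inequality, applied to the posterior of $U$, gives
$$I(U;X+U)\le\tfrac12\mathrm{Var}(U)\,\mathcal I(X).$$
Given $x$, let $U_0=\langle x,\theta^*\rangle$. For $j\ge1$ let $U_j\sim N(0,3\cdot4^{-j}r^2)$ be independent. Then $\sum_{i>j}U_i$ has variance $4^{-j}r^2$. By the chain rule,
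$$I(U_0;w+U_0)\le I\Big((U_j)_{j\ge0};\,w+\sum_{j\ge0}U_j\Big)=\sum_{j\ge0}I\Big(U_j;\,w+\sum_{i\ge j}U_i\Big)\le\frac{\|x\|^2}{2p}J(r)+\frac32\sum_{j\ge1}J(2^{-j}r).$$
Since $\mathbb E\|x\|^2\le p$, the $N$ samples carry at most $3p/2$ nats about $\theta^*$. Every ball of radius $c_0r$ has prior mass at most $(\sqrt e\,c_0)^p$. Fano's inequality bounds the success probability by
$$\frac{3p/2+\log2}{p\log(1/(\sqrt e\,c_0))},$$
which is at most $0.05$ for small $c_0$.

(ii) Rescale so that $r=1$, and let $g$ be the density of $w+Z$. Then $g'(t)=-\mathbb E\,Z\,[f(t-Z)-g(t)]$. Factoring the difference of squares and applying Cauchy–Schwarz gives
$$g'(t)^2\le4g(t)\,\mathbb E\,Z^2\big(\sqrt{f(t-Z)}-\sqrt{g(t)}\big)^2.$$
By convexity of $d_H^2$, $\mathcal I(g)\le4\,\mathbb E\,Z^2H(|Z-Z'|)$, where $Z'$ is an independent copy of $Z$. The triangle inequality gives
$$H(vr)\le(1+v)^2H(r)\qquad(v\ge0),\tag{7}$$
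and the claim follows. ∎

We always apply (i) with $r\le0.1$, so that $\Pr(\|\theta^*\|>1)\le0.01$. To obtain Remark c) of Section 3, apply (i) to the noise $w+rZ$ with prior radius $r/c_0$. Convolution decreases Fisher information, so the sum in (i) is then at most $CJ(r)$.

### C.2 A hidden component cannot be used

**Lemma 6.** *Let $P_0=B^{-1}\sum_{z=1}^BQ_z$ and $P_z=(1-\alpha)P_0+\alpha Q_z$ be noise distributions. Let $\mathcal Z\subseteq\{1,\dots,B\}$ have size at least $B/10$. Fix $\theta^*$, an $(S,b)$-algorithm and a set $E$ of outputs. With $\zeta=\alpha^2N(S+b)+\alpha S$,*
$$\frac1{|\mathcal Z|}\sum_{z\in\mathcal Z}\Pr\nolimits_z(E)\ge\frac12\Pr\nolimits_0(E)-C\sqrt\zeta.$$

*Proof.* We may assume $\zeta\le1$. Under $P_0$, sample $i$ has a uniform label $z_i$ and noise drawn from $Q_{z_i}$. Under $P_z$, each index joins a set $\mathcal A$ independently with probability $\alpha$, and the labels in $\mathcal A$ are replaced by $z$. Let $M_0,\dots,M_n$ be the successive states, and let $t(i)$ be the batch containing $i$.

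*Information budget.* For $t\ge t(i)$, put $I_{i,t}=I(z_i;M_t\mid M_{t(i)-1})$, computed under $P_0$. Let $\mathcal H_i$ consist of all labels and states that precede $z_i$. Since $z_i$ is independent of $\mathcal H_i$, we have $I_{i,t}\le I(z_i;M_t\mid\mathcal H_i)$. The chain rule then gives, for each $t$,
$$\sum_{i:\,t(i)\le t}I_{i,t}\le S.\tag{8}$$

*Cutting the stream.* Except with probability $\alpha^2Nb$, no batch contains two members of $\mathcal A$. Fix such a set $\{i_1<\dots<i_q\}$. If it is empty, the two experiments coincide. Otherwise put $e_j=t(i_{j+1})-1$ for $0\le j<q$, and $e_q=n$.

In both experiments $M_{e_0},\dots,M_{e_q}$ is a Markov chain, with the same initial distribution. Call its kernels $K_j^z$ under $P_z$ given $\mathcal A$. Under $P_0$ the kernels are $K_j=B^{-1}\sum_zK_j^z$. Let $h_j$ be the Hellinger distance between $K_j^z$ and $K_j$ at the state $M_{e_{j-1}}$, and put $v(\mathcal A,z)=\mathbb E_0\sum_jh_j^2$. Since $d_H^2\le\mathrm{KL}$,
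$$B^{-1}\sum_zv(\mathcal A,z)\le\sum_jI_{i_j,e_j}.$$

A pair $(i,t)$ with $t<n$ appears on the right only if $i\in\mathcal A$ and batch $t+1$ meets $\mathcal A$. This has probability at most $\alpha^2b$. A pair $(i,n)$ appears with probability at most $\alpha$. Set $v=0$ for the excluded sets $\mathcal A$. By (8), the average of $v$ over $\mathcal A$ and $z\in\mathcal Z$ is at most $10\zeta$.

*Comparing the chains.* We prove the form of the Hellinger chain rule that we need (compare [25]). Fix $(\mathcal A,z)$. Let $R_j$ be the square root of the likelihood ratio after $j$ transitions. Under $P_0$, the increment $R_j-R_{j-1}$ has conditional mean $-R_{j-1}h_j^2/2$ and conditional second moment $R_{j-1}^2h_j^2$.

Stop $R$ when it leaves $[3/4,5/4]$. Splitting the stopped process into a martingale and a drift shows that its final expected distance from $1$ is at most $\frac54\sqrt v+\frac58v$. So $R$ leaves the interval with probability at most $8\sqrt v$. Hence
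$$\Pr\nolimits_z(E\mid\mathcal A)=\mathbb E_0[R_q^2\mathbf 1_E]\ge\tfrac9{16}\big(\Pr\nolimits_0(E)-8\sqrt v\big).$$
Averaging and applying Jensen's inequality proves the lemma. ∎

In both constructions below, we cut a base density $f_0$ into $B$ intervals of equal probability, called cells. We let $Q_z$ be $f_0$ conditioned on cell $z$.

Suppose Lemma 5(i) applies to $f_0$ at a radius $r\le0.1$, and $\zeta$ is at most a small constant. Apply Lemma 6 to the event that the error exceeds $c_0r$, and average over the prior. The average failure probability is at least $0.4$. After discarding the event $\|\theta^*\|>1$, we conclude:
$$\text{the algorithm fails at level }c_0r\text{ on }\{P_z:z\in\mathcal Z\}.\tag{9}$$

### C.3 Proof of part (a)

Let $f_0$ be uniform on $[0,1]$ or the Pareto density of Example 2. In both cases $f_0\le3$, and $f_0\ge1/2$ on $[0,1/2]$. Put $B=\lceil2/\varepsilon\rceil$ and $\alpha=C\eta$. Let $\mathcal Z$ consist of the cells inside $[0,1/2]$. There are at least $B/10$ of them, and each has width at most $\varepsilon$. For $z\in\mathcal Z$, $P_z$ has five pieces and $\mathbb E|w|\le1$.

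We first check that $\underline J(\varepsilon)\ge\eta$. Let $G$ be the distribution of $w+rZ$ under $P_z$. The Hellinger distance between $G$ and its shift by $v$ is at most $|v|\sqrt{\mathcal I(G)}/2$. Thus, for every interval $I$,
$$\big|\sqrt{G(I)}-\sqrt{G(I+v)}\big|\le\frac{|v|}{2r}\sqrt{J(r)}.\tag{10}$$

- Take $I=(-\infty,0]$. Then $G(I)\ge c\min(r,1)$. Since $w\ge0$, $G(I-r)\le e^{-1/2}G(I)$. So $J(r)\ge c\min(r,1)$ for all $r$. This also holds when $\alpha=0$.
- For $\varepsilon\le r\le\alpha/100$, take $I$ to be the $r$-neighbourhood of cell $z$. Then $G(I)\ge0.68\alpha$, while $G(I+6r)\le9r+\alpha\Pr(Z>4)\le0.1\alpha$. So $J(r)\ge c\alpha$.

Together these give $\underline J(\varepsilon)\ge c\alpha\ge\eta$.

For any density, $H(r)$ is at most $r$ times the total variation of the density as a function. Lemma 5(ii) therefore gives $J(r)\le Cr(1+\alpha B)$ for $P_z$, and $J(r)\le Cr$ for $f_0$.

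For (i), apply Lemma 5(i) to $P_z$ with $r=\varepsilon/c_0$. The sum in that lemma is at most $C\eta$.

For (ii), apply it to $f_0$ with $r=cp/N$. Since $N\ge c_1p/\eta$, we have $\alpha S\le C\alpha^2NS$. Hence $\zeta\le C\eta^2N(S+b)\le Cc_2$, and (9) applies. ∎

### C.4 Proof of part (b)

Let $f_0(t)=\frac23\exp\{-2\,\mathrm{dist}(t,[-\frac14,\frac14])\}$. Put $\alpha=C\eta^{3/4}$ and $B=\lceil1/\alpha\rceil$. Let $\mathcal Z$ consist of the cells inside $[-\frac18,\frac18]$, of which there are at least $B/10$. For $z\in\mathcal Z$, the density of $P_z$ is unimodal, is bounded by $2$, and has three log-concave pieces. It carries a rectangular bump with width of order $\alpha$ and height of order $1$.

For $r\ge\alpha^{2/3}$, Example 1 gives $J(r)\ge c\alpha^{4/3}$.

Now let $\alpha^{4/3}\le r\le\alpha^{2/3}$. Let $g$ be the density of $w+rZ$, and let $t$ be the left end of the cell. The bump contributes at least $c\min(1,\alpha/r)$ to $g(t)$, and at most $e^{-2}$ times as much to $g(t-2r)$. The contributions of the background at these two points differ by $O(e^{-c/r^2})$, which is negligible in comparison. Since $g\le2$,
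$$J(r)\ge4r^2\,\frac{\big(\sqrt{g(t)}-\sqrt{g(t-2r)}\big)^2}{2r}\ge c\min(r,\alpha^2/r)\ge c\alpha^{4/3}.$$
Thus $\underline J(C\eta)\ge\eta$.

For $f_0$ we have $J(r)\le r^2\mathcal I(f_0)\le4r^2$, so Lemma 5(i) applies with $r=c\sqrt{p/N}$. Also $N\alpha\ge1$, so $\zeta\le C\eta^{3/2}N(S+b)\le Cc_2$. Now (9) finishes the proof. ∎

## D Proof of Theorem 3

Rescale so that $h=1$. Let $g$ and $G$ be the density and distribution function of $w+\xi$. The kernel satisfies $K(t+v)\le(1+|v|)^4K(t)$, and its distribution function is of order $(1+\max(-t,0))^{-3}$. Hence
$$g(t+v)\le(1+|v|)^4g(t),\qquad G(t+v)\le\min\{(1+|v|)^4,\ C(1+|v|)^3\}\,G(t).\tag{11}$$
Put
$$\Gamma_i=G^{-1}(2\pi_i)-G^{-1}(\pi_i/80),\qquad Q=\sum_{i\ge1}\pi_i/\Gamma_i^2.$$
By (11), $\Gamma_i\ge2$. The search also tries negated residuals, so we may replace $w$ by $-w$ whenever convenient.

**Lemma 7.** *Suppose $\|\theta-\theta^*\|\le\rho$. Except with probability $CL^2e^{-\Lambda}$, any rule returned by Algorithm 3 has strength $a>Q/4$, and a rule is returned within $C\Lambda/Q$ samples if that many remain.*

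*Proof.* By (3) and (11), the distribution function $\tilde G$ of the residuals lies between $0.9G$ and $1.1G$. At the minimum of $16^i$ residuals, $\tilde G$ is below $\pi_i/4$ with probability at most $1/4$. It is above $3\pi_i/2$ with probability at most $1/4$. Hoeffding's inequality and a union bound show that, with the stated probability, all the medians satisfy
$$\pi_i/5\le G(t_i)\le2\pi_i.$$
There is enough slack here to round residuals to multiples of $1/100$ and truncate them at $\pm e^{CL}$. Each stored number then takes $O(L)$ bits. It follows that $0<d_i\le\Gamma_i$ and $G(t_i)-G(t_{i+1})\ge\pi_i/14$.

Each term $\pi_i\beta_i^2$ is at most $a$, so the retained terms have a sum in $[a,2a]$. Also $|\psi|\le\sum_i\sqrt{a/\pi_i}\le4/3$. By (11),
$$\Psi'(u)=\sum_i\frac{\beta_i}{d_i}\int_{t_{i+1}}^{t_i}g(t-u)\,dt\ge\frac{a}{14(1+|u|)^4}\ge\frac a{14}(1-4|u|),$$
$$V(u)\le C(1+|u|)^3\sum_{i,j}\beta_i\beta_j\sqrt{\pi_i\pi_j}\,4^{-|i-j|}\le Ca(1+|u|)^3.$$
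This proves (2).

The levels with $\pi_i<a$ contribute at most $a$ to $Q$. So if $a\le Q/2$, then $\sum_{\pi_i\ge a}\min(\pi_i/d_i^2,a)\ge a$, and the guess is accepted. A guess $a$ costs at most $C\Lambda/a$ samples. ∎

**Lemma 8.** *For a density as in Theorem 3, $Q\ge cH(1)$ holds for at least one of $w$ and $-w$.*

*Proof.* Write $H=H(1)$. Let $f$ and $F$ be the density and distribution function of $w$.

*Monotone case.* Translate and reflect so that $f$ is nonincreasing on $[0,\infty)$. Then $H\le2F(1)$ and $G(1)\ge F(1)/2$. For $v\ge1$,
$$G(-v)\le CF(1)\sum_{n\ge0}(v+n)^{-3}\le CF(1)/v^2.$$
A level $\pi_i\in(F(1)/64,F(1)/4]$ therefore has $\Gamma_i\le C$. Hence $Q\ge cH$.

*Log-concave case.* We have $H\le2\max f$, and the standard deviation is at most $1/\max f$ [27, Lemma 5.5]. If $H$ exceeds any fixed small constant, Chebyshev's inequality gives $\Gamma_1\le C$, and we are done. Assume from now on that $H$ is small.

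The function $\varphi=f\circ F^{-1}$ is positive and concave on $(0,1)$ [26]. Therefore
$$|\varphi'(\pi)|\le\frac{\varphi(\pi)}{\min(\pi,1-\pi)},\qquad\frac{\varphi(\pi)}2\le\varphi(\pi')\le\frac{\pi'}\pi\varphi(\pi)\quad\text{for }\pi\le\pi'\le\tfrac12.\tag{12}$$
Put $\tau=H/100$. We claim that, after a reflection if necessary,
$$\int_\tau^{1/2}\frac{\varphi(\pi)^2}{\pi^2}\,d\pi\ge cH.\tag{13}$$

If $\varphi(\tau)\ge\tau$ or $\varphi(1-\tau)\ge\tau$, this follows from (12) by integrating over $[\tau,2\tau]$.

Otherwise, since $\varphi(\pi)/\pi$ is nonincreasing, $(\log F)'\le1$ to the right of $F^{-1}(\tau)$. So $F(F^{-1}(\tau)+1)\le e\tau$, and the same holds in the right tail. For any shift of size at most $1$, the two tails thus contribute at most $8\tau$ to the squared Hellinger distance. Between the two quantiles we apply Cauchy–Schwarz to $(\sqrt f)'$ and substitute $\pi=F(t)$. This gives
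$$H\le8\tau+\frac14\int_\tau^{1-\tau}\varphi'(\pi)^2\,d\pi,$$
and (13) follows from (12).

Fix a large constant $B$, and take the threshold for "small $H$" below $1/(16B)$. By (12) and (13),
$$\sum_{i:\,\pi_i\ge BH}\varphi(\pi_i)^2/\pi_i\ge cH/B.$$
By convexity of $d_H^2$ and (7), $|\sqrt G-\sqrt F|\le d_H(f,g)\le C\sqrt H$. For $B$ large and $\pi_i\ge BH$, this yields
$$\Gamma_i\le F^{-1}(3\pi_i)-F^{-1}(\pi_i/100)=\int_{\pi_i/100}^{3\pi_i}\frac{d\pi}{\varphi(\pi)}\le\frac{C\pi_i}{\varphi(\pi_i)}.$$
Summing over these levels gives $Q\ge cH$. ∎

Return to the original units. By Lemmas 1, 7 and 8, the stage at radius $r$ halves the error using at most $CD/H(r/\rho)\le CD/H(r)$ samples. The total failure probability is at most $CL^3e^{-\Lambda}\le\delta$. The quantiles are computed one after another, so the search stores $O(L)$ numbers. Summing over the stages proves Theorem 3. ∎

## E Proofs of Corollaries

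**Proof of Corollary 1.** For the upper bound, apply Theorem 1 with $\varepsilon_0=\varepsilon$, $\delta=1/4$ and $m=\lfloor cS/L^2\rfloor$. The resulting $N$ is polynomial in $p/\varepsilon$, so $L\asymp\log(p/\varepsilon)$.

For the lower bound, Theorem 2(a)(i) gives $N>c_1p/\eta$. If also $N\le c_2/((S+2)\eta^2)$, part (ii) gives failure at level $c_2p/N\ge\eta^2\ge\varepsilon$. So $N$ must exceed both quantities. ∎

**Proof of Corollary 2.** If $\varepsilon>\varepsilon^*(n)$, then $\underline J(\varepsilon)\ge CkL^4p/N$. With $m\ge N/p^2$, each term on the right of (1) is at most $N/2$. This proves (a).

For (b), apply Theorem 2(a)(ii) with $\eta=p/n$ and $\varepsilon=\varepsilon_0$. Its condition holds because $N(S+b)\eta^2\le C(S+b)L^8p^2/N$. ∎

**Proof of Corollary 3.** (a) By Prékopa's theorem, the affinity $t\mapsto\int\sqrt{f(z)f(z-t)}\,dz$ is log-concave. It is also even, so $-\log(1-H(t)/2)$ is convex on $[0,\infty)$ and vanishes at $0$. It follows that
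$$H(s)\le2(s/t)H(t)\qquad\text{whenever }s\le t\text{ and }H(t)\le1.$$
The sum in Theorem 3 is therefore at most $C(1/H(\varepsilon)+\log(1/\varepsilon))$. The same inequality and (7) give $\sum_{j\ge0}H(2^{-j}\varepsilon/c_0)\le CH(\varepsilon)$. Lemma 5 then gives the lower bound.

(b) For the Pareto density, $F(r)\le H(r)\le2F(r)$, so $H(r)\asymp\min(r,1)$. Apply Theorem 3 for the upper bound, and Lemma 5 with $r=cp/N$ for the lower bound. ∎
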